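# On the Rates Attainable by Discrepancy-Type Rules for Iterated Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

We consider parameter choice rules that test each trial parameter by means of a fixed finite set of inner products computed for it. We determine which Hölder rates such a rule can attain simultaneously: for every operator with non-closed range if the smallest accepted parameter is taken, and for operators without large spectral gaps if the largest or the only one is taken.

## 1. INTRODUCTION

Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces whose range $R(T)$ is not closed. We wish to approximate the least-squares solution of minimal norm $T^\dagger y$ of $Tx=y$ from data $z$ with $\|y-z\|\le\delta$. Iterated Tikhonov regularization of order $j\ge1$ uses the element $x^j_\alpha=x^j_\alpha(z)$ given by

$$x^0_\alpha=0,\qquad (T^*T+\alpha I)x^i_\alpha=T^*z+\alpha x^{i-1}_\alpha\quad(1\le i\le j).\tag{1.1}$$

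If

$$T^\dagger y\in R((T^*T)^\nu),\qquad 0<\nu\le j,\tag{1.2}$$

then a suitable $\alpha$ gives the error $O(\delta^{2\nu/(2\nu+1)})$ (cf. [3]). A rule for choosing $\alpha$ that achieves this will be called *optimal at $\nu$*.

For $j\ge2$, Engl [2] proved that one obtains a rule which is optimal at $j$ by solving

$$\|T^*Tx^j_\alpha-T^*z\|^2=\delta^p\alpha^{-q},\qquad \tfrac p2(2j+1)-2j=q\ge 2j^2-3j-1.\tag{1.3}$$

This equation has three virtues. It needs nothing beyond the iterates (1.1), it has only one root, and it applies also to non-attainable data, that is, to $y$ with a component in $R(T)^\perp$. The case $\nu<j$ is left aside in [2]. For related equations with $j=1$, whose exponents are adjusted to $\nu$, see [4, 13].

Rules that are optimal on all of $]0,j]$ are known, but they give up some of these virtues. The rule of Raus [11] and Gfrerer [5] needs a further iterate, and for non-attainable data also the projection of $z$ onto $\overline{R(T)}$. Raus's rule R1 (see [12, Section 2.1]) avoids the projection, but it needs a further iterate and the smallest of possibly many roots. Morozov's discrepancy principle needs no further iterate, but is optimal only on $]0,j-\frac12]$, for attainable data (cf. [3]).

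The negative results known to us concern individual rules: Morozov's [6], its nonlinear versions [8], and Arcangeli's [7]. A lower bound for a whole class of rules is due to Blanchard, Hoffmann, and Reiß [1]. It concerns truncated singular value expansions and rests on the fluctuations of white noise.

Our aim is to find out what can be achieved if (1.3) is replaced by an *arbitrary* test on $\alpha$, $\delta$, and finitely many inner products of the data, the iterates, and their residuals. Theorem 3.4 describes all attainable combinations of rates. It has the following consequences.

(a) Suppose that the smallest accepted parameter is taken and that the rule is optimal at $j$. Then the largest possible set of indices at which it is optimal is

$$\Big]0,\frac{2j-1}4\Big]\cup\{j\}\qquad\text{or}\qquad\Big]0,\frac{j-1}3\Big]\cup\{j\}.\tag{1.4}$$

The first set applies to attainable data, the second if $R(T)^\perp\neq\{0\}$ and non-attainable data are admitted. No further condition on $T$ is needed.

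(b) Suppose that the largest, or the only, accepted parameter is taken, and that

$$\text{for each }\varepsilon>0,\quad \sigma(T^*T)\cap[t^{1+\varepsilon},t]\ne\emptyset\quad\text{for all small }t>0.\tag{1.5}$$

Then optimality at $j$ excludes optimality at every $\nu<j$, even for attainable data.

(c) If in (b) non-attainable data occur, the rule is optimal for at most one $\nu\in\,]0,j]$. This remains so if any fixed number of further iterates is used in the test.

Condition (1.5) holds if the spectrum contains an interval $[0,t]$. It also holds for compact operators whose singular values satisfy $\log\sigma_{k+1}/\log\sigma_k\to1$, such as $\sigma_k=k^{-r}$ or $\exp(-k^r)$. It cannot be omitted in (b) (Example 3.8). Our results do not cover tests that compare an unbounded number of parameters with each other.

The lower bounds come from moving spectral mass while keeping finitely many moments fixed. This device belongs to the theory of Chebyshev systems [9], and related constructions are used in lower bounds for iterative methods [10]. Here it shows that a rough component of the solution can be concealed either by the smooth part of the solution or by the noise.

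## 2. BOUNDS FOR THE ATTAINABLE RATES

Let $F$ be the spectral measure of $B:=TT^*$, let $Q$ be the orthogonal projector onto $\overline{R(T)}$, and put $\mu_z:=\|F(\cdot)z\|^2$. Since $R(T)$ is not closed, $\sigma(B)$ accumulates at $0$. With $r_\alpha(\lambda):=\alpha/(\alpha+\lambda)$, induction gives

$$x^j_\alpha(z)=T^*g_\alpha(B)z,\qquad \lambda g_\alpha(\lambda)=1-r_\alpha(\lambda)^j.\tag{2.1}$$

We admit $\alpha=\infty$, with $r_\infty=1$ and $x^j_\infty=0$.

We treat two settings together and distinguish them by an index $s$:

- $s=0$: the exact data belong to $R(T)$;
- $s=1$: $R(T)^\perp\ne\{0\}$, and the exact data belong to $R(T)+R(T)^\perp$.

In either setting, the exact data satisfying (1.2) form a Hilbert space $Y_\nu$ with

$$\|y\|_\nu^2:=\int_{]0,\infty[}\lambda^{-2\nu-1}\,d\mu_y+\|y-Qy\|^2 .$$

The embeddings $Y_j\subset Y_\nu\subset Y$ and the map $T^\dagger:Y_\nu\to X$ are continuous, and $Y_j$ is dense in $Y_\nu$.

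A *rule* is any map $(z,\delta)\mapsto\alpha(z,\delta)$ from $Y\times\,]0,1[$ to $]0,\infty]$. Put

$$E(y,z,\delta):=\|x^j_{\alpha(z,\delta)}(z)-T^\dagger y\|.$$

The rule has *exponent $b>0$ at $\nu\in\,]0,j]$* if

$$\sup_{\|z-y\|\le\delta}E(y,z,\delta)=O(\delta^b)\qquad(\delta\to0)$$

for each $y\in Y_\nu$ with $T^*y\ne0$. As in [2], the constant may depend on $y$ in any way. An exponent at $\nu$ is also an exponent at every larger index.

Given $n\ge2$, $N\ge1$, and $\theta_1,\dots,\theta_n>0$, let

$$\omega_\alpha(\lambda):=\prod_{i=1}^n(\lambda+\theta_i\alpha),\qquad m_k(\alpha,z):=\int\frac{\lambda^k}{\omega_\alpha(\lambda)}\,d\mu_z,\qquad M:=(m_0,\dots,m_N).\tag{2.2}$$

DEFINITION 2.1. A rule is *ascending of depth $n$* if, for some choice of $N$ and the $\theta_i$,

$$\alpha=\alpha(z,\delta)<\infty\ \text{ and }\ M(\alpha,z')=M(\alpha,z)\quad\text{imply}\quad\alpha(z',\delta)\le\alpha .$$

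It is *descending of depth $n$* if the same holds with the conclusion $\alpha(z',\delta)\ge\alpha$.

Suppose that trial values $\alpha$ are accepted or rejected by a test on $(\alpha,\delta,M(\alpha,z))$. The test need not be continuous or measurable, and it may be designed with full knowledge of $T$. A rule that takes the smallest accepted value is ascending, and one that takes the largest is descending; we put $\alpha(z,\delta)=\infty$ if no value is accepted. An equation with at most one root defines a rule of both kinds.

Take $n=2j$ and $\theta_i=1$. Then any finite set of inner products among $z$, $x^1_\alpha,\dots,x^j_\alpha$, and their images under products of $T$ and $T^*$ is determined by $\alpha$ and $M(\alpha,z)$ if $N$ is large. Thus the tests in (a) and (b), including (1.3) and Morozov's, have depth $2j$. The Raus–Gfrerer functional has depth $2j+1$, and that of R1 has depth $2j+2$. A rule of depth $n$ also has every greater depth, as one sees by increasing $N$.

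We write

$$\nu_0:=\frac{n-1-s}{2},\qquad \kappa:=2\nu+1+s,$$

so that $\kappa\ge n$ if and only if $\nu\ge\nu_0$. We first show that pointwise rates are locally uniform on a large set.

LEMMA 2.2. *Let a rule have exponent $b$ at $\nu$. Then there is an open dense set $U\subset Y_\nu$ such that each $y\in U$ has a neighbourhood $W$ in $Y_\nu$ and a constant $K$ with*

$$E(y',z,\delta)\le K\delta^b\qquad\text{whenever } y'\in W,\quad \|z-y'\|<\delta<1/K.\tag{2.3}$$

*Proof.* For $K\in\mathbb N$, let $W_K$ be the set of those $y'\in Y_\nu$ that satisfy the estimate in (2.3) for all $z,\delta$ with $\|z-y'\|<\delta<1/K$. Since the inequality $\|z-y'\|<\delta$ is strict and $T^\dagger$ is continuous on $Y_\nu$, the set $W_K$ is closed. These sets cover the open dense set $\{T^*y\neq0\}$. By Baire's theorem, the union $U$ of their interiors is dense. ∎

For $0<\ell\in\sigma(B)$, we call $J(\ell):=[\ell/2,2\ell]$ the *band* at $\ell$. Since $F(J(\ell))\ne0$, every $y\in Y$ satisfies

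$$F(J(\ell))y=\xi e\quad\text{with }\xi\ge0,\quad \|e\|=1,\quad F(J(\ell))e=e.\tag{2.4}$$

For real $\tau$,

$$M(\alpha,y+\tau e)=M(\alpha,y)+\big((\xi+\tau)^2-\xi^2\big)M(\alpha,e).\tag{2.5}$$

Changes of this kind in disjoint bands, or in $R(T)^\perp$, add up. If $y\in Y_\nu$, then $\xi\le(2\ell)^{\nu+1/2}\|F(J(\ell))y\|_\nu$ and $\|e\|_\nu\le(2/\ell)^{\nu+1/2}$. Hence, as $\ell\to0$,

$$\xi=o(\ell^{\nu+1/2}),\qquad \|he\|_\nu\to0,\qquad\text{where } h:=\ell^{\nu+1/2}/|\log\ell|.\tag{2.6}$$

The letters $\xi,e,h$ keep this meaning below.

LEMMA 2.3. *Every exponent $b$ of a rule at $\nu$ satisfies $b\le2\nu/(2\nu+1)$.*

*Proof.* Let $y\in U$ and $\delta:=2h$. For small $\ell\in\sigma(B)$, we may apply (2.3) with $z=y$ to both $y$ and $y+he$. This gives

$$h/\sqrt{2\ell}\le\|T^\dagger(he)\|\le2K(2h)^b.$$

Letting $\ell\to0$, we obtain $b(\nu+\frac12)\le\nu$. ∎

LEMMA 2.4. *Let $y\in D(T^\dagger)$ satisfy (2.4), and let $F(J(\ell))z=(\xi-d)e$ with $d\ge0$. Then*

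$$\|x^j_\alpha(z)-T^\dagger y\|\ge\frac{\xi}{3^j\sqrt{2\ell}}\quad\text{if }\alpha\ge\ell,\qquad \|x^j_\alpha(z)-T^\dagger y\|\ge\frac{d}{3\sqrt{2\ell}}\quad\text{if }\alpha\le\ell .$$

*Proof.* We have $\|F(J(\ell))T\|\le\sqrt{2\ell}$ and, by (2.1),

$$F(J(\ell))T\big(T^\dagger y-x^j_\alpha(z)\big)=\big[\xi r_\alpha(B)^j+d\,(I-r_\alpha(B)^j)\big]e.$$

On $J(\ell)$, we have $r_\alpha\ge\frac13$ if $\alpha\ge\ell$, and $r_\alpha\le\frac23$ if $\alpha\le\ell$. ∎

The next lemma expresses the moments of one band by those of $N+1$ bands lying above it.

LEMMA 2.5. *Let $t_0,\dots,t_N,\ell$ be positive points of $\sigma(B)$ with $t_{i+1}\le t_i/8$ and $\ell\le t_N/8$. Let $e_0,\dots,e_N,e$ be unit vectors in the spectral subspaces of the corresponding bands. If $s=1$, let $e_*$ be a unit vector in $R(T)^\perp$. Then for each $\alpha\in\,]0,\infty[$ there are real numbers $\beta_i,\beta_*$ with*

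$$M(\alpha,e)=\sum_{i=0}^N\beta_iM(\alpha,e_i)+\beta_*M(\alpha,e_*),\tag{2.7}$$

$$|\beta_i|\le C\Big(\frac{\ell}{t_N}\Big)^s\Big(\frac{t_0+\alpha}{\ell+\alpha}\Big)^n,\qquad|\beta_*|\le C.\tag{2.8}$$

*The last term of (2.7) is absent if $s=0$, and $C$ depends only on $n$, $N$, and the $\theta_i$.*

*Proof.* Normalize $\lambda^s\omega_\alpha^{-1}d\mu_{e_i}$ and $\lambda^s\omega_\alpha^{-1}d\mu_e$ to probability measures $\pi_i$ and $\pi$. Consider the linear system

$$\sum_{i=0}^Nb_i\int\lambda^k\,d\pi_i=\int\lambda^k\,d\pi\qquad(0\le k\le N).$$

Its determinant is the integral of the Vandermonde determinant $V(\lambda_0,\dots,\lambda_N)$ against $\pi_0\otimes\dots\otimes\pi_N$. On the support of this measure, $V$ is nonzero and of constant sign.

Replacing $\lambda_i$ by a point $\lambda\in J(\ell)$ multiplies $V$ by

$$\prod_{k\ne i}\frac{\lambda_k-\lambda}{\lambda_k-\lambda_i}.$$

Since $0<\lambda_k-\lambda\le\lambda_k$ and $|\lambda_k-\lambda_i|\ge\lambda_k/2$, this product has modulus at most $2^N$. By Cramer's rule, the system has a solution with $|b_i|\le2^N$.

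Put $\beta_i:=b_i\,m_s(\alpha,e)/m_s(\alpha,e_i)$. Then (2.7) holds in the components $s,\dots,N$. The bound for $\beta_i$ follows from

$$m_s(\alpha,e)\le C\ell^s(\ell+\alpha)^{-n},\qquad m_s(\alpha,e_i)\ge C^{-1}t_N^s(t_0+\alpha)^{-n}.$$

If $s=1$, then $M(\alpha,e_*)=(1/\omega_\alpha(0),0,\dots,0)$, and we choose $\beta_*$ to match the remaining component. Comparing $m_1$ with $m_0$ in each band gives

$$|\beta_i|\,m_0(\alpha,e_i)\le 2^N\frac{4\ell}{t_i}\,m_0(\alpha,e)\le2^Nm_0(\alpha,e).$$

Since $\omega_\alpha(0)m_0(\alpha,e)\le1$, we get $|\beta_*|\le1+(N+1)2^N$. ∎

Now fix points $t_0,\dots,t_N$ as in Lemma 2.5. Let $G$ be the set of all $y\in Y$ with $F(J(t_i))y\ne0$ for every $i$ and, if $s=1$, with $y\ne Qy$. The set $G\cap Y_j$ is open and dense in $Y_j$, being the complement of finitely many proper closed subspaces.

LEMMA 2.6. *For each $y\in G$ there are $C,\gamma_0>0$ with the following property. Let $\ell,e,\alpha$ be as in Lemma 2.5, and let $\Delta\in\mathbb R$ satisfy*

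$$\gamma:=|\Delta|\big(1+\ell^s(\ell+\alpha)^{-n}\big)\le\gamma_0 .$$

*Then there is a linear combination $v$ of the vectors $F(J(t_i))y$ and, if $s=1$, of $y-Qy$, such that*

$$M(\alpha,y+v)=M(\alpha,y)+\Delta M(\alpha,e),\qquad\|v\|_j\le C\gamma .$$

*Proof.* Write these vectors as $\xi_ie_i$ and $\xi_*e_*$, with unit vectors and positive coefficients, and apply Lemma 2.5. All the numbers $\Delta\beta_i$ and $\Delta\beta_*$ are $O(\gamma)$. For small $\gamma$ we can therefore replace $\xi_i$ by $(\xi_i^2+\Delta\beta_i)^{1/2}$, and $\xi_*$ likewise. This changes each coefficient by $O(\gamma)$. The identity follows from (2.5) and (2.7). ∎

We can now show that a good rate for smooth solutions restricts the rates for rough ones.

PROPOSITION 2.7. *Let an ascending rule of depth $n$ have exponent $1-a/2$ at $j$ and exponent $b$ at $\nu$. Then*

$$b\le a\max(\nu,\nu_0).$$

*Proof.* Lemma 2.3 gives $a\ge2/(2j+1)$ and $b\le2j/(2j+1)$, which settles the case $\nu_0\ge j$. Otherwise we replace $\nu$ by $\max(\nu,\nu_0)$, so that $\kappa\ge n$.

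Suppose that $b>a\nu$, and choose $c$ with $a<c<b/\nu$. By Lemma 2.3, $c<2/(2\nu+1)$. Let $U_\nu$ and $U_j$ be the sets that Lemma 2.2 provides for the two exponents. Since $U_\nu\cap Y_j$ is open in $Y_j$ and nonempty, there is a point $y\in U_\nu\cap U_j\cap G$.

Let $\ell\to0$ in $\sigma(B)\setminus\{0\}$, and put

$$\delta:=\ell^{1/c}=o(\ell^{\nu+1/2}),\qquad z':=y+he,\qquad\alpha:=\alpha(z',\delta).$$

Regard $z'$ as exact data. By (2.6) and (2.3),

$$E(z',z',\delta)\le K\ell^{b/c}=o(h/\sqrt\ell).$$

So the first estimate of Lemma 2.4 forces $\alpha<\ell$ for small $\ell$.

Next put

$$\Delta:=(\xi+h)^2-(\xi-\delta/2)^2=o(\ell^{2\nu+1}).$$

Since $\kappa\ge n$, we have $|\Delta|(1+\ell^{s-n})\to0$. Hence Lemma 2.6 supplies $v$ with $\|v\|_j\to0$. By (2.5), the element

$$z:=y+v-\tfrac12\delta e$$

satisfies $M(\alpha,z)=M(\alpha,z')$. As the rule is ascending, $\alpha(z,\delta)\le\alpha<\ell$.

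We now regard $z$ as noisy data for $y+v$. The second estimate of Lemma 2.4 and (2.3) at the index $j$ give

$$\frac{\delta^{1-c/2}}{6\sqrt2}\le E(y+v,z,\delta)\le K\delta^{1-a/2}.$$

This is impossible for small $\delta$, because $c>a$. ∎

PROPOSITION 2.8. *Assume (1.5). Let a descending rule of depth $n$ have exponent $1-a/2$ at $j$ and exponent $b$ at $\nu$. Then*

$$b\le\nu\max\Big(a,\frac{p(a)}{\kappa}\Big),\qquad\text{where } p(a):=\min(na,\,2+sa).$$

*Proof.* If not, we can choose numbers

$$a<a'<c<c'<b/\nu\qquad\text{with}\qquad p(a')<c\kappa .$$

Fix $y\in U_\nu\cap Y_j\cap G$, with $U_\nu$ as before. By (1.5), for all small $\delta$ there are points $u_0,\dots,u_N,\ell\in\sigma(B)$ with

$$u_{i+1}\le u_i/8,\qquad \delta^{a'}\le u_N<u_0\le\delta^{(a+a')/2},\qquad\delta^{c'}\le\ell\le\delta^c .$$

For small $\delta$ we have $u_0\le t_N/8$ and $\ell\le u_N/8$, so that all bands involved are disjoint.

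Write $F(J(u_i))y=\eta_if_i$ as in (2.4), and let $d:=\delta/(5\sqrt{N+1})$. Choose $d_i\in\{d,3d\}$ with $|\eta_i-d_i|\ge d$, and put

$$z:=y-\sum_{i=0}^Nd_if_i,\qquad\alpha:=\alpha(z,\delta).$$

Then $\|z-y\|<\delta$, so $E(y,z,\delta)=O(\delta^{1-a/2})$. For small $\delta$ this implies

$$u_0<\alpha<\infty .$$

Indeed, $\alpha=\infty$ would give the error $\|T^\dagger y\|>0$. By Lemma 2.4, $\alpha\le u_0$ would give an error of at least a constant times $\delta^{1-(a+a')/4}$.

We shall construct $y'\in Y_\nu$ and $z'\in Y$ with

$$\|y'-y\|_\nu\to0,\qquad\|z'-y'\|<\delta,\qquad M(\alpha,z')=M(\alpha,z),\tag{2.9}$$

$$F(J(\ell))y'=F(J(\ell))z'=(\xi+h)e.\tag{2.10}$$

Adding $he$ changes the moments by $\Delta M(\alpha,e)$, where $\Delta:=(\xi+h)^2-\xi^2=o(\ell^{2\nu+1})$. Since $p(a')<c\kappa$, this change can be compensated in one of two ways.

*Case 1: $na'<c\kappa$.* Here

$$|\Delta|\,\ell^s\alpha^{-n}=O(\delta^{c\kappa-na'})\to0.$$

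Let $v$ be given by Lemma 2.6 for $-\Delta$. Then $y':=y+he+v$ and $z':=z+he+v$ satisfy (2.9) and (2.10).

*Case 2: $2+sa'<c\kappa$.* Apply Lemma 2.5 with $u_i,f_i$ in place of $t_i,e_i$. Since $\alpha>u_0$,

$$|\Delta\beta_i|=O(\ell^\kappa u_N^{-s})=O(\delta^{c\kappa-sa'})=o(d^2).$$

As $|\eta_i-d_i|\ge d$, there are numbers $\tau_i$ with $|\tau_i|\le d$ and

$$(\eta_i-d_i+\tau_i)^2=(\eta_i-d_i)^2-\Delta\beta_i .$$

If $s=0$, put $v:=0$. If $s=1$, then $\Delta\beta_*\to0$ and $y\neq Qy$, so there is a multiple $v\to0$ of $y-Qy$ with

$$\|y-Qy+v\|^2=\|y-Qy\|^2-\Delta\beta_* .$$

Put $y':=y+he+v$ and $z':=z+he+v+\sum_i\tau_if_i$. Then $\|z'-y'\|\le4\delta/5$, and (2.5) and (2.7) give $M(\alpha,z')=M(\alpha,z)$. So (2.9) and (2.10) hold again.

In both cases $\alpha(z',\delta)\ge\alpha>\ell$, since the rule is descending. Lemma 2.4 and (2.3) yield

$$\frac{\ell^\nu}{3^j\sqrt2\,|\log\ell|}\le E(y',z',\delta)\le K\delta^b .$$

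As $\ell\ge\delta^{c'}$ and $c'\nu<b$, this fails for small $\delta$. ∎

## 3. RULES THAT ATTAIN THE BOUNDS

For $2/(2j+1)\le a<2$ and $0<\nu\le j$, define

$$A_a(\nu):=\min\Big\{1-\frac a2,\ \frac{2\nu}{2\nu+1},\ a\max(\nu,\nu_0)\Big\},\tag{3.1}$$

$$D_a(\nu):=\min\Big\{1-\frac a2,\ \nu\max\Big(a,\frac{\min(na,2+sa)}{2\nu+1+s}\Big)\Big\}.\tag{3.2}$$

Neither function depends on $n$ once $n\ge2j+1+s$. In constructing rules with these exponents, that is, up to the end of Proposition 3.3, we may therefore assume that $n\le2j+1+s$. Put $\bar\alpha:=\delta^a$ and

$$\rho(\alpha,z):=\int\lambda^sr_\alpha(\lambda)^n\,d\mu_z .$$

This is $\alpha^nm_s(\alpha,z)$ with all $\theta_i=1$, and it is continuous and nondecreasing in $\alpha$. For $n=2j$ it equals $\|Tx^j_\alpha-z\|^2$ if $s=0$, and the left-hand side of (1.3) if $s=1$.

Let $\psi(\alpha):=\|x^j_\alpha(y)-T^\dagger y\|$, so that

$$\psi(\alpha)^2=\int_{]0,\infty[}r_\alpha^{2j}\lambda^{-1}\,d\mu_y.\tag{3.3}$$

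Below, $C$ depends only on $j$, $n$, $\nu$, $\|T\|$, and a bound for $\|y\|_\nu$. The following estimates are of the kind customary for discrepancy principles (cf. [3, 5]).

LEMMA 3.1. *If $y\in Y_\nu$, $\|z-y\|\le\delta$, and $0<\alpha<\infty$, then*

$$\|x^j_\alpha(z)-T^\dagger y\|\le\delta\sqrt{j/\alpha}+\psi(\alpha),\tag{3.4}$$

$$\big|\rho(\alpha,z)^{1/2}-\rho(\alpha,y)^{1/2}\big|\le\delta\alpha^{s/2},\qquad\rho(\alpha,y)\le C\alpha^{\min(\kappa,n)},\tag{3.5}$$

$$\psi(\alpha)\le C\min\big\{\alpha^\nu,\ \rho(\alpha,y)^{\nu/\kappa}\big\}.\tag{3.6}$$

*Proof.* From $0\le1-r_\alpha^j\le\min(1,j\lambda/\alpha)$ we get $\lambda g_\alpha^2\le j/\alpha$, which gives (3.4). The inequality $\lambda^kr_\alpha^m\le\alpha^k$ for $0\le k\le m$ gives (3.5) and the first bound in (3.6).

The measure $dw:=\lambda^{-2\nu-1}d\mu_y$ on $]0,\infty[$ has mass at most $\|y\|_\nu^2$. From $n\le2j+1+s$ and $\nu\le j$ we obtain $n\nu/\kappa\le j$. Hence, by Hölder's inequality,

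$$\psi(\alpha)^2=\int r_\alpha^{2j}\lambda^{2\nu}dw\le\int(r_\alpha^n\lambda^\kappa)^{2\nu/\kappa}dw\le C\rho(\alpha,y)^{2\nu/\kappa}.\qquad∎$$

PROPOSITION 3.2. *Let $p=p(a)$. The equation*

$$\rho(\alpha,z)=8\delta^p(1-\alpha/\bar\alpha)\tag{3.7}$$

*has at most one positive root. The resulting rule has exponent $D_a(\nu)$ at every $\nu\in\,]0,j]$.*

*Proof.* Uniqueness follows from monotonicity. Let $y\in Y_\nu$ and $\|z-y\|\le\delta$, and note that $\delta^p=\max(\bar\alpha^n,\delta^2\bar\alpha^s)$. By (3.5), $\rho(0+,z)\le\delta^p$. So there is a root $\alpha\in\,]0,\bar\alpha]$, and it satisfies $\rho(\alpha,y)\le16\delta^p$. With $\ell:=\min(\bar\alpha,\delta^{p/\kappa})$, (3.6) gives $\psi(\alpha)\le C\ell^\nu$.

If $\alpha\le\bar\alpha/2$, then $\rho(\alpha,z)\ge4\delta^p$, and (3.5) gives

$$\bar\alpha^n\le\delta^p\le\rho(\alpha,y)\le C\alpha^{\min(\kappa,n)}.$$

Thus $\ell\le C\alpha$. This also holds if $\alpha>\bar\alpha/2$.

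If $\ell=\bar\alpha$, then $\delta/\sqrt\ell=\delta^{1-a/2}$. Otherwise $\delta^2\ell^s\le\delta^p=\ell^\kappa$, that is, $\delta/\sqrt\ell\le\ell^\nu$. By (3.4), the error is at most $C(\delta^{1-a/2}+\ell^\nu)$. ∎

The second rule adds a term to the thresholds used in Morozov's principle ($s=0$) and in R1 ($s=1$).

PROPOSITION 3.3. *If $\nu_0>0$, let $\alpha(z,\delta)$ be the smallest $\alpha\in[\delta^2,\bar\alpha]$ for which $\alpha=\bar\alpha$ or*

$$\rho(\alpha,z)\ge\phi(\alpha):=4\delta^2\alpha^s+\alpha^{1+s}(\alpha\bar\alpha)^{\nu_0}.\tag{3.8}$$

*If $\nu_0=0$, let $\alpha(z,\delta):=\bar\alpha$. This ascending rule has exponent $A_a(\nu)$ at every $\nu\in\,]0,j]$.*

*Proof.* For $\nu_0=0$, use (3.4) and (3.6). Let $\nu_0>0$, $y\in Y_\nu$, $\|z-y\|\le\delta$, and $\alpha=\alpha(z,\delta)$. By (3.5),

$$\alpha=\bar\alpha\qquad\text{or}\qquad\phi(\alpha)\le4\rho(\alpha,y)\le C\alpha^{\min(\kappa,n)}.\tag{3.9}$$

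Suppose first that $\nu\ge\nu_0$. Since $n=1+s+2\nu_0$, (3.9) and the second term of $\phi$ give $\bar\alpha\le C\alpha$. The error is then at most $C(\delta^{1-a/2}+\delta^{a\nu})$, as required.

Now let $\nu<\nu_0$, and put $\ell:=\delta^{2/(2\nu+1)}\ge\delta^2$. By (3.9) and the first term of $\phi$, either $\alpha=\bar\alpha$ or $\ell\le C\alpha$. Hence

$$\delta/\sqrt\alpha\le C(\delta^{1-a/2}+\ell^\nu).$$

If $\alpha\le\ell$, then $\psi(\alpha)\le C\ell^\nu$, and we are done.

If $\alpha>\ell$, let $\tau$ run through those numbers $\alpha,\alpha/2,\alpha/4,\dots$ that exceed $\ell$. The minimality of $\alpha$ and continuity give $\rho(\tau,z)\le\phi(\tau)$, and hence $\rho(\tau,y)\le\frac94\phi(\tau)$.

On $]\tau/2,\tau]$, the integrand in (3.3) is at most $C\tau^{-1-s}\lambda^sr_\tau^n$. The same bound holds with $\tau=\alpha$ on $]\alpha,\infty[$, because there $1/\lambda\le2r_\alpha/\alpha$, and $n\le2j+1+s$. The interval $]0,\ell]$ contributes at most $C\ell^{2\nu}$. Therefore

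$$\psi(\alpha)^2\le C\ell^{2\nu}+C\sum_\tau\Big(\frac{\delta^2}{\tau}+(\tau\bar\alpha)^{\nu_0}\Big)\le C(\ell^{2\nu}+\bar\alpha^{2\nu_0}).$$

So the error is at most $C(\delta^{1-a/2}+\delta^{2\nu/(2\nu+1)}+\delta^{a\nu_0})$. ∎

We can now describe all attainable rates.

THEOREM 3.4. *Let $T$ have non-closed range, let $j\ge1$ and $n\ge2$, and consider either setting $s=0,1$. Let $a$ range over $[2/(2j+1),2[$.*

(i) *For each ascending rule of depth $n$ there is an $a$ such that, for all $\nu\in\,]0,j]$, no exponent of the rule at $\nu$ exceeds $A_a(\nu)$. Conversely, for each $a$ there is one such rule that has exponent $A_a(\nu)$ at all $\nu\in\,]0,j]$.*

(ii) *If (1.5) holds, the same is true for descending rules of depth $n$, with $D_a$ in place of $A_a$. The exponents $D_a$ are attained by an equation with at most one root.*

*In both parts, the rates of the extremal rules are uniform on bounded subsets of $Y_\nu$.*

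*Proof.* A rule that has no exponent at $j$ has none at any $\nu$. For any other rule, define $a$ by letting $1-a/2$ be the supremum of its exponents at $j$. By Lemma 2.3, $a$ lies in the stated range, and every exponent at $\nu$ is at most $\min\{1-a/2,\,2\nu/(2\nu+1)\}$.

Now apply Proposition 2.7 or 2.8 with $a+\varepsilon$ in place of $a$, and let $\varepsilon\to0$. The remaining assertions follow from Propositions 3.2 and 3.3 and their proofs. ∎

COROLLARY 3.5. *Let $\Lambda\subset\,]0,j]$.*

(i) *Some ascending rule of depth $n$ is optimal at every point of $\Lambda$ if and only if $\Lambda\subset\,]0,\nu_0]$ or, for some $\bar\nu\in\,]\nu_0,j]$,*

$$\Lambda\subset\Big]0,\frac{\nu_0}{1+2(\bar\nu-\nu_0)}\Big]\cup\{\bar\nu\}.$$

(ii) *Under (1.5), some descending rule of depth $n$ is optimal at every point of $\Lambda$ if and only if either $\Lambda$ has at most one point, or $s=0$ and $\Lambda\subset\,]0,\nu_0]$.*

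*Proof.* Write $a=2/(2\bar\nu+1)$ with $0<\bar\nu\le j$. Both $A_a$ and $D_a$ equal the optimal exponent at $\bar\nu$, and both fall short of it for $\nu>\bar\nu$.

Let $\nu<\bar\nu$. Then $A_a(\nu)$ is optimal exactly if $\nu/(2\nu+1)\le\nu_0/(2\bar\nu+1)$. This always holds if $\bar\nu\le\nu_0$, and otherwise it defines the interval in (i).

Similarly, $D_a(\nu)$ is optimal exactly if $p(a)\ge2+2s/(2\nu+1)$. For $s=1$ this fails, because $p(a)\le2+a$. For $s=0$ it means $na\ge2$, that is, $\bar\nu\le\nu_0$. ∎

*Remark* 3.6. The case $n=2j$ gives statements (a) and (b) of Section 1, and part (ii) with $s=1$ gives (c). For example, consider ordinary Tikhonov regularization with attainable data. Take the smallest $\alpha\in[\delta^2,\delta^{2/3}]$ with

$$\|Tx^1_\alpha-z\|^2\ge4\delta^2+\delta^{1/3}\alpha^{3/2},$$

or $\alpha=\delta^{2/3}$ if there is none. This rule is optimal on $]0,\frac14]\cup\{1\}$, and no ascending rule of depth $2$ is optimal on a larger subset of $]0,1]$.

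An ascending rule can be optimal on all of $]0,j]$ only if $n\ge2j+1+s$. Thus the Raus–Gfrerer rule has the least possible depth for attainable data, and the depth of R1 is the least possible for non-attainable data. Under (1.5), no equation of finite depth with a unique root can replace R1 in the latter setting.

The component in $R(T)^\perp$ was used in Section 2 only to match $m_0$. Hence the lower bounds with $s=1$ hold also for attainable data, even if $R(T)$ is dense, whenever the test uses only $m_1,\dots,m_N$. This covers tests built from inner products in $X$.

*Remark* 3.7. The rule (1.3) does not reach the bound $D_a$ with $n=2j$, $s=1$, and $a=2/(2j+1)$. Let it have exponent $b$ at $\nu<j-1$, and take exact data $z=y+he$ with $y\in U$. By (3.5), its parameter satisfies $\delta^p\le C\alpha^{q+2\nu+2}$. If we define $\delta$ by $\delta^p=C\ell^{q+2\nu+2}$, then $\alpha\ge\ell$. Letting $\ell\to0$ in Lemma 2.4 and (2.3), we obtain

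$$b\le\frac{2\nu}{2j+1}\cdot\frac{q+2j}{q+2\nu+2}<\frac{2\nu}{2j+1}\cdot\frac{j}{\nu+1}=D_a(\nu).$$

For $j=4$ and $\nu=1$, the exponent of (1.3) is thus at most $6/23$. Equation (3.7) gives $4/9$, and the test (3.8) gives the optimal value $2/3$. All three use the same residual and are optimal at $\nu=4$.

We conclude by showing that descending rules can profit from large gaps in the spectrum.

EXAMPLE 3.8. *Let $j=1$, $s=0$, and $\sigma(B)=\{0\}\cup\{2^{-3^k}:k\ge0\}$. Then there is a descending rule of depth $2$ that is optimal at both $\frac18$ and $1$.*

*Proof.* Let $t$ be the largest spectral point not exceeding $\delta^{2/3}$, and put $\alpha_1:=\delta^{1/3}\sqrt t$. Choose $\alpha_1$ if

$$\|Tx^1_{\alpha_1}-z\|\le\delta+\alpha_1|\log\delta|,$$

and choose $\alpha_2:=\min(\alpha_1,\delta^{8/5})$ otherwise. This rule is descending of depth $2$.

On $\sigma(B)$ we have $\sqrt\lambda/(\lambda+\alpha_1)\le\delta^{-1/3}$. So the propagated data error at $\alpha_1$ is at most $\delta^{2/3}$. For $y\in Y_1$, (3.5) shows that the test is passed for small $\delta$, and $\psi(\alpha_1)\le C\delta^{2/3}$. Hence the rule is optimal at $1$.

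Let $y\in Y_{1/8}$, where the optimal exponent is $\frac15$. The error at $\alpha_2$ is $O(\delta^{1/5})$ by the bound just obtained, (3.4), and (3.6). If the test is passed, then

$$\|r_{\alpha_1}(B)y\|\le2\delta+\alpha_1|\log\delta|.$$

All spectral points below $t$ are at most $t^3\le\delta^2$. Splitting (3.3) at $\delta^{8/5}$ therefore gives

$$\psi(\alpha_1)\le C\delta^{1/5}+\frac{2\delta+\alpha_1|\log\delta|}{\max(\delta^{4/5},\sqrt t)}=O(\delta^{1/5}).\qquad∎$$
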